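# On the Exact Price of a Bounded Jacobian: A Law of Robustness without Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a generalization bound for two-layer ReLU networks that depends only on the width $p$ and on a bound $B$ for the Jacobian. For $m$ Gaussian or spherical inputs in dimension $d$, with $m$ polynomial in $d$, the Rademacher complexity is $O(B\sqrt{p/m})$. The weights are arbitrary, no logarithm is lost, and the Jacobian is constrained only on a thin shell containing the data. Consequently, a network that fits $m$ random labels has Lipschitz constant $\Omega(\sqrt{m/p})$ on this shell. This is the rate conjectured by Bubeck, Li and Nagaraj, previously known up to a logarithmic factor. In particular, a robust fit needs $\Omega(m)$ units. We also obtain the conjectured rate for every polynomial activation, together with bounds for deep polynomial networks, including CNNs and ResNets.

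## 1 Introduction

Many generalization bounds for neural networks are stated through norms of the weight matrices [1, 9]. These norms can be far larger than the sensitivity of the function computed, because units may cancel one another. Li, Lu, Wang, Haupt and Zhao [10] therefore proposed to measure capacity by the Jacobian. Their bound has the form $B\sqrt{N\log C^{\rm Net}/m}$, where $N$ counts parameters and $C^{\rm Net}$ still depends on the weights. We study two questions that this leads to.

- (*Q1*) ***What is the exact capacity of a network when only its size and its Jacobian are bounded?***
- (*Q2*) ***How many units are needed to fit the data with a small Jacobian?***

For two-layer networks, Bubeck, Li and Nagaraj [3] conjectured an answer to (Q2), the *law of robustness*. It says that a network with $p$ units that fits $m$ generic points with random labels has Lipschitz constant $\Omega(\sqrt{m/p})$, whatever its weights. They proved this when $m\asymp d$, for polynomial activations of degree $q$ when $m\approx d^q$, and for a spectral upper bound on the Lipschitz constant. Bubeck and Sellke [4] proved a law for general models, losing a logarithm of the size of the weights; see [13] for log-concave inputs. The closest work is by Shmalo [16], who allowed arbitrary weights for piecewise linear activations and lost one logarithmic factor.

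We remove that factor for piecewise linear activations when $m$ is polynomial in $d$. We do so by answering (Q1), with a bound of order $B\sqrt{p/m}$. Table 1 compares the results.

**Table 1.** Width needed by a two-layer ReLU network to fit $m=\mathrm{poly}(d)$ random labels with Lipschitz constant $O(1)$.

| Result | Weights | Width |
|---|---|---|
| Bubeck, Li, Nagaraj [3] | arbitrary | $\Omega(m)$ if $m\asymp d$ |
| Bubeck, Sellke [4] | polynomially bounded | $\Omega(m/\log(md))$ |
| Shmalo [16] | arbitrary | $\Omega(m/\log(md))$ |
| Corollary 2 | arbitrary | $\Omega(m)$, which is optimal |

The logarithm has a concrete source. Since units can cancel, a covering argument must specify each weight vector to polynomial accuracy, at a cost of $d\log(md)$ bits per unit. We show that $O(d)$ bits per unit suffice on average. At every scale, a unit is of one of two kinds:

1. It lies in a small cluster that a polynomial of controlled degree separates from all other units. The kinks of such a cluster cannot be cancelled from outside, so the cluster tolerates independent noise.
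2. Its weight vector can be predicted from a small fraction of the units, so it is cheap to describe.

Combining all scales gives an unbiased estimator of the smoothed Jacobian. It has bounded variance and takes values, up to a negligible error, in low-degree algebraic sets specified by $O(pd)$ nats.

Several ingredients are borrowed. The bound on the size of a single kink is from [16], and the passage from values to gradients is the rotation argument of Maurey and Pisier [15]. Unbiased estimators with short descriptions were used for generalization by Daniely and Granot [5]; we account for information in the PAC-Bayesian way [11]. Separating ridge functions by products of linear forms is classical [6]. Lemma 1 adapts Dudley's packing argument [7], and the projection step in Lemma 4 is the one behind Vybíral's inequality [17].

The result has limits. For ReLU it concerns two layers and isotropic inputs. For superpolynomial $m$ a factor of order at most $\sqrt{\log\log m}$ remains. When there are biases, we measure the Jacobian on a shell of width $O(\sqrt{\log(md)/d})$, whereas the spherical statements in [3, 16] use the sphere alone. We do not treat general Lipschitz activations.

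**Notation.** We write $C,c>0$ for absolute constants that may change from line to line, and $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The entrywise product and power of matrices are $A\circ A'$ and $A^{\circ n}$. We often use Schur's product theorem in the following form: if $A_1\succeq A_1'\succeq0$ and $A_2\succeq A_2'\succeq0$, then $A_1\circ A_2\succeq A_1'\circ A_2'$.

## 2 Preliminaries

Throughout, $d\ge2$ and, except in Section 4.2, $1\le p\le m\le e^d$. The inputs $x_1,\dots,x_m$ are independent with law $\mu$, which is either $N(0,I_d/d)$ or the uniform law on the unit sphere. Put

$$L=\frac{\log(md)}{\log d},\qquad \Omega=\Big\{x\in\mathbb R^d:\ \big|\|x\|-1\big|<10\sqrt{\log(md)/d}\Big\}.$$

Thus $L$ is bounded when $m$ is polynomial in $d$. The shell satisfies $\mu(\Omega)\ge1-(md)^{-4}$; see (3) below.

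A two-layer ReLU network of width $p$, with a skip connection, is a function

$$f(x)=b_0+w_0^\top x+\sum_{j=1}^p a_j\,\sigma(w_j^\top x-b_j),\qquad\sigma(z)=\max(z,0),$$

with arbitrary real parameters. Let $\mathrm{Jac}(f)=\operatorname{ess\,sup}_{x\in\Omega}\|\nabla f(x)\|$. This is at most the Lipschitz constant of $f$ on $\Omega$.

A unit whose hyperplane misses $\Omega$ is affine on $\Omega$ and can be absorbed into $b_0+w_0^\top x$ there. Call $f$ *reduced* if it has no such unit. Let $\mathcal F_{p,B}$ be the class of reduced networks of width at most $p$ with $\mathrm{Jac}(f)\le B$.

The Jacobian does not see additive constants, so we use the centered Rademacher complexity

$$\mathcal R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\epsilon_i\big(f(x_i)-\mathbb E_\mu f\big)\Big|.$$

The expectation is over the inputs and independent uniform signs $\epsilon_i$.

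We use Gaussian concentration, Dudley's entropy integral, the Donsker–Varadhan inequality, the contraction lemma and McDiarmid's inequality in their standard forms [2, 12]. We also use Mehler's formula [8]: if $u,v$ have coefficients $u_n,v_n$ in the orthonormal Hermite basis, and $\zeta,\zeta'$ are jointly Gaussian, standard, with correlation $\rho$, then $\mathrm{Cov}(u(\zeta),v(\zeta'))=\sum_{n\ge1}\rho^nu_nv_n$.

## 3 Generalization Error Bound for Two-Layer Networks

### 3.1 A Complexity Bound Free of the Weights

The following theorem is proved in Appendix A.

**Theorem 1.** *For all $B>0$,*

$$\mathcal R_m(\mathcal F_{p,B})\le C\,B\sqrt{\frac{p\log(2L)}{m}}.$$

*In particular, $\mathcal R_m(\mathcal F_{p,B})=O(B\sqrt{p/m})$ when $m$ is polynomial in $d$.*

**Remark 1.** The rate is attained at both ends of the range of $p$. Linear functions give order $B/\sqrt m$. For $p=m$, take spherical inputs with $\log(md)\le cd$ and use one unit per point, as in [3]:

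$$f(x)=4\sum_i\epsilon_i\,\sigma(x_i^\top x-3/4).$$

With high probability all inner products $x_i^\top x_j$, $i\ne j$, are at most $0.01$. Then no two units are active at the same point of $\Omega$, so $\mathrm{Jac}(f)=4$ and $f(x_i)=\epsilon_i$ for all $i$.

### 3.2 Bounded Losses and the Law of Robustness

Let $g_\gamma(u)=\min\{1,\max\{0,1-u/\gamma\}\}$ be the ramp loss with margin $\gamma>0$. The next two results, proved in Appendix B, apply to all networks, reduced or not.

**Corollary 1.** *Let $(x_i,y_i)$ be independent copies of a pair $(x,y)$ with $x\sim\mu$ and $y\in\{\pm1\}$. With probability at least $1-\delta$, every two-layer ReLU network of width $p$ with $\mathrm{Jac}(f)\le B$ satisfies*

$$\mathbb P\big(yf(x)\le0\big)\le\frac1m\sum_{i=1}^m g_\gamma\big(y_if(x_i)\big)+C\,\frac B\gamma\sqrt{\frac{p\log(2L)}m}+C\sqrt{\frac{\log(2/\delta)}m}.$$

**Corollary 2 (law of robustness).** *Let the labels $y_i$ be independent uniform signs, independent of the inputs. Let $0<\varepsilon\le1$ and $\varepsilon^2m\ge C$. With probability at least $1-e^{-\varepsilon^2m/128}-(md)^{-3}$, every two-layer ReLU network of width $p$ obeys*

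$$\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)^2\le1-\varepsilon\quad\Longrightarrow\quad\mathrm{Jac}(f)\ge c\,\varepsilon\sqrt{\frac{m}{p\log(2L)}}.$$

By Corollary 2 and Remark 1, the width needed to fit $m=\mathrm{poly}(d)$ random labels on the sphere with Jacobian $O(1)$ is exactly of order $m$.

## 4 Other Network Structures

### 4.1 Piecewise Linear Activations and Networks without Biases

A continuous piecewise linear activation with $k$ breakpoints is an affine function plus $k$ ReLU units. Section 3 therefore applies with $p$ replaced by $kp$. This covers leaky ReLU and hard tanh.

Suppose that $b_0=\dots=b_p=0$, as in [10]. Then the shell can be replaced by the sphere. Write $\mathrm{Lip}_S(f)$ for the Lipschitz constant on the sphere. By homogeneity, $\nabla f$ is constant along rays, and its radial component on the sphere equals $f$. If $f$ interpolates labels of both signs on the sphere, then $\mathrm{Lip}_S(f)\ge1$ and $|f|\le1+2\,\mathrm{Lip}_S(f)$ there. Hence $\mathrm{Jac}(f)\le4\,\mathrm{Lip}_S(f)$, and Corollary 2 bounds $\mathrm{Lip}_S(f)$ from below.

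### 4.2 Polynomial Networks, CNNs and ResNets

For polynomial activations a short argument works at any depth, for every $m$, and on the sphere itself. It is given in Appendix C.

**Theorem 2.** *Let $\mu$ be uniform on the sphere. Let $f_\theta$, $\theta\in\mathbb R^N$, be $C^1$ functions such that, for each $x$, $\nabla f_\theta(x)$ is a polynomial in $\theta$ of degree at most $q$, where $q\ge1$. Then*

$$\mathcal R_m\big(\{f_\theta:\mathrm{Lip}_S(f_\theta)\le B\}\big)\le C\,B\sqrt{\frac{N\log(2q)}{md}}.$$

*In particular, for two-layer networks with a polynomial activation of degree $q$, Corollary 2 holds with the conclusion $\mathrm{Lip}_S(f)\ge c\,\varepsilon\sqrt{m/(p\log(2q))}$.*

A network of depth $D$ with such an activation has degree at most $(2q)^D$ in its weights, with or without skip connections. Its complexity is thus at most $CB\sqrt{ND\log(2q)/(md)}$. For a CNN, $N$ counts each shared filter entry once.

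## References

[1] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[3] S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. COLT, 2021.

[4] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[5] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.

[6] P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5, 1984.

[7] R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[9] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

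[10] X. Li, J. Lu, Z. Wang, J. Haupt, T. Zhao. On tighter generalization bounds for deep neural networks: CNNs, ResNets, and beyond. arXiv:1806.05159.

[11] D. McAllester. PAC-Bayesian model averaging. COLT, 1999.

[12] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.

[13] T. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[16] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.

[17] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.* 368, 2020.

[18] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.

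## Appendix A. Proof of Theorem 1

### A.1 Reduction to smoothed Jacobians

Put $Q=md=d^L$. Multiply the inputs and the shell by $\sqrt d$, and replace $f$ by $\sqrt d\,f(\cdot/\sqrt d)/B$. An input $X$ is now standard Gaussian or uniform on the sphere of radius $\sqrt d$, and $\|\nabla f\|\le1$ on the shell. The class is closed under negation, so it suffices to prove

$$\mathbb E\sup_f\sum_i\epsilon_i\big(f(X_i)-\mathbb Ef(X)\big)\le C\sqrt{mpd\log(2L)}.\tag{1}$$

Use $\sigma(z)=(z+|z|)/2$ and merge units with the same hyperplane. After padding with zero terms,

$$f(x)=b_0+w_0^\top x+\sum_{j=1}^pa_j|w_j^\top x-b_j|,\qquad\|w_j\|=1,\quad|a_j|\le1,\quad|b_j|\le16\sqrt d\quad(j\in[p]).\tag{2}$$

Indeed, each hyperplane meets the open shell at a point lying on no other hyperplane, and $\nabla f$ jumps by $2a_jw_j$ there. The bound on $b_j$ uses $\log Q\le2d$. It follows that $f$ is $3p$-Lipschitz on $\mathbb R^d$.

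Let $Z\sim N(0,I_d)$ and $0\le t\le1$. The norm of $\sqrt{1-t}\,x+\sqrt t\,Z$ is a $1$-Lipschitz function of $Z$, and its root mean square lies between $\|x\|$ and $\sqrt d$. By Gaussian concentration, with probability at least $1-Q^{-4}$,

$$\big|\|\sqrt{1-t}\,x+\sqrt t\,Z\|-\sqrt d\big|<\big|\|x\|-\sqrt d\big|+5\sqrt{\log Q}.\tag{3}$$

Call $x$ *typical* if $|\|x\|-\sqrt d|\le5\sqrt{\log Q}$. A typical $x$ has $\|x\|\le9\sqrt d$. For $t>0$ it also satisfies, by (3),

$$\mathbb E\big\|\nabla f(\sqrt{1-t}\,x+\sqrt t\,Z)\big\|^2\le1+9p^2Q^{-4}\le2.\tag{4}$$

Define

$$U_tf(x)=\mathbb Ef(\sqrt{1-t}\,x+\sqrt t\,Z),\qquad F_t(x)=\mathbb E\,\nabla f(\sqrt{1-t}\,x+\sqrt t\,Z).$$

**Proposition 1.** *Let $1/Q\le t\le1$. Fix typical points $x_1,\dots,x_m$ and $d\times d$ matrices $D_1,\dots,D_m$. For independent $g_i\sim N(0,I_d)$,*

$$\mathbb E\sup_f\sum_i\langle F_t(x_i),D_ig_i\rangle\le C\sqrt{pd\log(2L/t)}\,\Big(\sum_i\|D_i\|_2^2\Big)^{1/2}.$$

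*Proof of Theorem 1, assuming Proposition 1.* Let $X_\phi=X\cos\phi+Z\sin\phi$, and let $\dot X_\phi$ be its derivative in $\phi$. Then $\mathbb E\|\dot X_\phi\|^2=d$. By (3), $X_\phi$ is typical with probability at least $1-Q^{-4}$.

The local Lipschitz constant of $f$ is at most $1$ on the shell and at most $3p$ elsewhere. Integrating along the path up to $\phi=\arcsin\sqrt t$ and applying Cauchy–Schwarz gives

$$\mathbb E\sup_f|f(X)-U_tf(X)|\le3\sqrt{td}.\tag{5}$$

Let $t_*$ be the power of two in $(1/(2m),1/m]$. By (5) with $t=t_*$ and $t=1$, we may replace $f-\mathbb Ef$ in (1) by $U_{t_*}f-U_1f$ at a cost of $6\sqrt{md}$. Here $U_1f$ is a constant. The new function is the sum of $U_tf-U_{2t}f$ over dyadic $t\in[t_*,1/2]$.

For such a $t$, choose $\theta$ with $\sin^2\theta=t/(1-t)$, so that $\theta\le3\sqrt t$. Then

$$U_tf(X)-U_{2t}f(X)=-\sqrt{1-t}\;\mathbb E_Z\int_0^\theta\langle F_t(X_\phi),\dot X_\phi\rangle\,d\phi.$$

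By Jensen's inequality, this term contributes at most $3\sqrt t\,\sup_\phi\mathcal E(\phi)$, where

$$\mathcal E(\phi)=\mathbb E\sup_f\sum_i\epsilon_i\langle F_t(X_{i,\phi}),\dot X_{i,\phi}\rangle.$$

Atypical points contribute at most $3mp\,Q^{-2}\sqrt d\le3$ to $\mathcal E(\phi)$.

For the other points write $\dot X_\phi=\rho e+\beta u$, where $e=X_\phi/\|X_\phi\|$, $\beta\ge0$, and $u\perp e$ is a unit vector. By orthogonal invariance, $u$ is uniform given $(X_\phi,\rho,\beta)$. Let $g\sim N(0,I_d)$, let $g^\perp$ be its component orthogonal to $e$, and set

$$D=\sqrt{\pi/2}\,|\rho|\,ee^\top+\frac{\beta}{\mathbb E\|g^\perp\|}(I-ee^\top).$$

The conditional mean of $Dg$, given the sign of $e^\top g$ and the direction of $g^\perp$, has the conditional law of $\epsilon\dot X_\phi$. Jensen's inequality and Proposition 1 now give

$$\mathcal E(\phi)\le3+C\sqrt{pd\log(2L/t)}\,\sqrt{m\,\mathbb E\|D\|_2^2}.$$

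We claim that $\mathbb E\|D\|_2^2\le C$. Since $\mathbb E\beta^2\le d$, only $\rho$ needs attention. For Gaussian $X$ it is standard normal. For spherical $X$,

$$\rho\|X_\phi\|=(\|Z\|^2-d)\sin\phi\cos\phi+X^\top Z\cos2\phi$$

has second moment at most $2d$. The event $\|X_\phi\|<\sqrt d/2$ has probability at most $Ce^{-cd}$, and $\mathbb E\rho^4\le\mathbb E\|\dot X_\phi\|^4\le Cd^2$. Hence $\mathbb E\rho^2\le C$.

Finally, $\sum_t\sqrt{t\log(2L/t)}\le C\sqrt{\log(2L)}$ over dyadic $t\le1/2$. This proves (1). ∎

The rest of this appendix proves Proposition 1.

### A.2 The width of a polynomial image

**Lemma 1.** *Let $P:\mathbb R^N\to\mathbb R^{N'}$ be a polynomial map of degree at most $q$, where $q\ge1$. For standard Gaussian $g$, let $Y$ be the supremum of $|\langle u,g\rangle|/\|u\|$ over nonzero $u\in P(\mathbb R^N)$, with $Y=0$ if $P=0$. Then*

$$\mathbb EY\le C\sqrt{N\log(2q)},\qquad\mathbb Ee^{Y^2/8}\le(2q)^{CN}.$$

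*Proof.* Warren's theorem [18] states that $n\ge N$ polynomials of degree at most $q$ in $N$ variables realize at most $(4eqn/N)^N$ sign patterns in $\{\pm1\}^n$.

Take $k$ normalized points of the image at mutual distance more than $\eta$, where $0<\eta\le2$. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. So some $n=\max\{N,\lceil2\pi\eta^{-1}\log k\rceil\}$ hyperplanes give these points distinct sign patterns without zeros.

With $s=k^{1/N}$, Warren's bound yields

$$s\le4eq(1+2\pi\eta^{-1}\log s)\le Cq\sqrt s/\eta.$$

Thus $k\le(Cq/\eta)^{2N}$, and Dudley's integral bounds $\mathbb EY$. Since $Y$ is $1$-Lipschitz in $g$, we have $\mathbb E\exp((Y-\mathbb EY)_+^2/4)\le2$. This gives the second claim. ∎

### A.3 Isolated units and predictable units

Fix $f$ and $t$, and let $W$ be the matrix with rows $w_1,\dots,w_p$. Let $h_0$ be the least power of two that is at least $2L/t$. A *scale* is a power of two $h$ with $h_0<h\le d^{1/600}$. Let $h_1$ be the largest scale, or $h_1=h_0$ if there is none. In either case $h_1\ge2$ and $h_1^{1200}\ge d$. Larger $h$ means a finer scale.

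Put $\Theta=d^{1/10}$. At scale $h$ set

$$\delta=h^{-60},\qquad K=h^2,\qquad M=2h^3.$$

Join $i$ and $j$ if $\varrho(i,j):=\min_\pm\|w_i\pm w_j\|\le2\delta$. The connected components are the *clusters* at scale $h$. They are nested across scales. A cluster with at most $K$ members has $\varrho$-diameter at most $2K\delta=2h^{-58}$.

For $T\subset[p]$ let

$$\mathrm{co}(T)=\Big\{\sum_{j\in T}c_jw_j:\ \sum_j|c_j|\le\Theta\Big\}.$$

Say that $T$ *explains* $i$ if $\mathrm{dist}(w_i,\mathrm{co}(T))\le\delta$. A cluster $\alpha$ is *isolated* if $|\alpha|\le K$ and, for every $i\in\alpha$, the set $[p]\setminus\alpha$ splits into $M$ possibly empty classes none of which explains $i$.

**Lemma 2.** *For each scale $h$ there is a finite set $\mathcal W_h$ of $p\times d$ matrices, independent of $f$, with*

$$\log|\mathcal W_h|\le2d^{2/5}p\log(3p)+Cpd\,\frac{\log h}{h}.$$

*For every $f$, some matrix in $\mathcal W_h$ has its $j$-th row within $5h^{-58}$ of $w_j$, for all $j$ whose cluster at scale $h$ is not isolated.*

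*Proof.* Put each index in $T$ independently with probability $1/h$. We claim that if $j$ lies in a non-isolated cluster $\alpha$, then

$$\mathrm{dist}(w_j,\mathrm{co}(T))\le3K\delta\tag{6}$$

fails with probability at most $e^{-h}$.

If $|\alpha|>K$, then $j$ lies in a connected set of $K$ indices. Inequality (6) holds when $T$ meets this set, and $T$ misses it with probability at most $e^{-h}$.

Suppose now that $|\alpha|\le K$, and let $i\in\alpha$ violate the splitting condition. For $A\subset[p]\setminus\alpha$, let $\chi(A)$ be the least number of classes, none explaining $i$, into which $A$ splits. A single index outside $\alpha$ does not explain $i$, because its line is at distance more than $\delta$ from $w_i$. So $\chi$ is monotone and subadditive, and equals $1$ on singletons.

Since $\chi([p]\setminus\alpha)>M\ge h^2(h+1)$, we can greedily extract $h^2$ disjoint sets $A$ with $\chi(A)=h+1$. Every $h$-colouring of such an $A$ has a colour class that explains $i$. Under a uniformly random colouring, each class is distributed as $T\cap A$. Hence $T\cap A$ explains $i$ with probability at least $1/h$.

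These $h^2$ events are independent, so $T$ explains $i$ with probability at least $1-e^{-h}$. Since $\varrho(i,j)\le2K\delta$, the claim follows.

Add to $T$ every index $j$ of a non-isolated cluster for which (6) fails. The expected size is at most $p/h+pe^{-h}\le2p/h$. Fix an outcome of at most this size. Then (6) holds for all these indices.

By Maurey's sampling argument [14], each point of $\mathrm{co}(T)$ is within $\delta$ of an average of $R=\lceil\Theta^2/\delta^2\rceil\le2d^{2/5}$ vectors from $\{0\}\cup\{\pm\Theta w_k:k\in T\}$. So there is a $p\times p$ matrix $E$ such that the relevant rows of $EW$ are within $4K\delta$ of those of $W$. Take its other rows to be zero. The matrix $E$ has at most $2p/h$ nonzero columns, and there are at most $(3p)^{Rp}$ choices for it.

For each such $E$, the space $\{EW':W'\in\mathbb R^{p\times d}\}$ has dimension at most $2pd/h$. In the maximum row norm, its ball of radius $2$ has a $\delta$-net of size at most $(5/\delta)^{2pd/h}$. Let $\mathcal W_h$ be the union of these nets. ∎

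Call a cluster at scale $h$ *free* if it is isolated and every cluster inside it at a finer scale is isolated at that scale. Let $\mathcal A_h$ be the family of free clusters at scale $h$.

Replacing $(w_j,b_j)$ by $(-w_j,-b_j)$ changes neither $f$ nor these definitions. Choose the signs so that, in each maximal free cluster, all vectors have positive inner product with the first one. Because the diameters are small, $\varrho(i,j)=\|w_i-w_j\|$ inside every free cluster.

**Lemma 3.** *There is a decomposition*

$$w_j=w_j^0+\sum_h\ \sum_{\alpha\in\mathcal A_h:\,j\in\alpha}u_{h,\alpha}+u_j,\qquad\|u_{h,\alpha}\|\le Ch^{-58},\quad\|u_j\|\le Ch_1^{-58}.$$

*The data $\big((w_j^0)_j,(\mathcal A_h)_h\big)$ lie in a set, independent of $f$, of cardinality at most $\exp(Cpd\log h_0)$.*

*Proof.* For each scale take the matrix given by Lemma 2. Take one more matrix, whose rows approximate all the $w_j$ within $h_0^{-60}$ and come from a fixed net of the sphere. Let $\mathcal P$ consist of all rows of these matrices and their negatives.

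Let $h(j)$ be the largest scale at which the cluster of $j$ is not free, or $h_0$ if there is none. Then $\mathcal P$ has a point within $7h(j)^{-58}$ of $w_j$. This is immediate if $h(j)=h_0$ or if that cluster is not isolated. Otherwise the cluster has diameter at most $2h(j)^{-58}$ and contains an index to which Lemma 2 applies at a finer scale.

If $h(j)=h_1$, let $w_j^0$ be this point and let $u_j=w_j-w_j^0$.

Otherwise the clusters of $j$ are free exactly at the scales $2h(j),\dots,h_1$. The first of them, $\alpha$, is maximal, and $h(\cdot)$ is constant on it. Give all members of $\alpha$ the same $w^0$, namely the approximation of $w_{\min\alpha}$. Then telescope from $w^0$ through the vectors $w_{\min\alpha'}$ of the successive clusters $\alpha'$ of $j$, ending at $w_j$. Each increment but the last depends only on the cluster and its scale, and all increments have the stated size.

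It remains to count. The logarithm of the number of choices is $O(pd\log h_0)$ for the extra matrix. It is $p\log|\mathcal P|=O(pd)$ for the selection of the $w_j^0$.

If any scale exists, then $L\le d^{1/600}$, so $\log p\le d^{1/600}\log d$. There are at most $\log_2d$ scales. The matrices of Lemma 2 and the families $\mathcal A_h$ therefore contribute at most

$$Cd^{2/5}p\log(3p)\log d+Cpd\sum_h\frac{\log h}h\le Cpd.\qquad∎$$

### A.4 Isolated clusters cannot be cancelled

Let $G=WW^\top$. Let $J_h=\sum_{\alpha\in\mathcal A_h}\mathbf 1_\alpha\mathbf 1_\alpha^\top$, where $\mathbf 1_\alpha\in\mathbb R^p$ is the indicator of $\alpha$.

**Lemma 4.** *For each scale $h$ there is an integer $n_0\le Ch^{130}$ such that*

$$G^{\circ n}+\frac3pI\ \succeq\ cK^{-5}J_h\qquad\text{for all }n\ge n_0.$$

*Proof.* For a tensor $\psi$ of order $n$ write $\psi(w)=\langle\psi,w^{\otimes n}\rangle$. Put

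$$\ell=\lceil20L\rceil\le6h,\qquad n'=2M\ell/\delta^2,\qquad r=2KM\ell n'\le Ch^{130}.$$

*Step 1: separating one unit.* Let $i\in\alpha\in\mathcal A_h$, with classes $T_1,\dots,T_M$ that do not explain $i$. By convex separation there are unit vectors $v_k$ such that

$$s_k:=v_k^\top w_i\ge\delta,\qquad|v_k^\top w_j|\le s_k/\Theta\quad(j\in T_k).$$

Let $\tau_k$ be the symmetrization of $(v_k/s_k)\otimes w_i^{\otimes(n'-1)}$. We have $v_k/s_k=w_i+v'$ with $v'\perp w_i$ and $\|v'\|\le1/\delta$. Therefore

$$\|\tau_k\|^2=1+\|v'\|^2/n'\le1+\frac1{2M\ell}.$$

Also $\tau_k(w_i)=1$, and $|\tau_k(w_j)|\le1/\Theta$ for $j\in T_k$. Hence $\psi_i=\bigotimes_k\tau_k^{\otimes\ell}$ satisfies

$$\|\psi_i\|^2\le2,\qquad\psi_i(w_i)=1,\qquad|\psi_i(w_j)|\le\sqrt2\,\Theta^{-\ell}\le\sqrt2\,Q^{-2}\quad(j\notin\alpha).$$

For the last bound, the factors belonging to the other classes are estimated by their norms.

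*Step 2: a test that is constant on the cluster.* Let $\phi_j=w_j^{\otimes r/2}$. Consider the operator

$$A=I-\Big(\bigotimes_{i\in\alpha}(I-\psi_i\psi_i^\top)\Big)\otimes I^{\otimes(K-|\alpha|)}.$$

Each factor has spectral norm at most $1$, so $\|A\|_2\le2$. For $j\in\alpha$,

$$\phi_j^\top A\phi_j=1-\prod_{i\in\alpha}\big(1-\psi_i(w_j)^2\big)=1.$$

For $j\notin\alpha$, telescoping gives

$$\|A\phi_j\|\le\sum_{i\in\alpha}\|\psi_i\|\,|\psi_i(w_j)|\le2pQ^{-2}\le1/p.$$

Let $\Pi$ project onto the span of $\{\phi_j:j\in\alpha\}$, and regard $P_\alpha=\Pi A$ as a tensor of order $r$. As an operator it has rank at most $K$, so $\|P_\alpha\|^2\le4K$. Moreover $P_\alpha(w_j)=\mathbf 1_\alpha(j)+\varepsilon_\alpha(j)$, with $|\varepsilon_\alpha(j)|\le1/p$ for all $j$.

*Step 3: all clusters at once.* With $e_j$ the standard basis of $\mathbb R^p$, let $\Phi$ and $\Psi$ be the matrices with columns

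$$\Phi_j=w_j^{\otimes r}\oplus p^{-1/2}e_j,\qquad\Psi_\alpha=P_\alpha\oplus(-\sqrt p\,\varepsilon_\alpha).$$

Then $\Phi^\top\Phi=G^{\circ r}+I/p$ and $\|\Psi_\alpha\|^2\le5K$. The matrix $U=\Phi^\top\Psi$ has columns exactly $\mathbf 1_\alpha$.

Let $E$ be the spectral projector of $\Psi^\top\Psi$ for the eigenvalues above $20K$. Its diagonal entries are at most $1/4$, and $\|\Psi(I-E)\Psi^\top\|_2\le20K$. Consequently

$$20K\,\Phi^\top\Phi\succeq U(I-E)U^\top,\qquad(I-E)^{\circ2}=I-2\,\mathrm{diag}(E)+E^{\circ2}\succeq\tfrac12I.$$

Every row of $U$ is zero or a standard basis vector. So the entrywise square of $U(I-E)U^\top$ is $U(I-E)^{\circ2}U^\top$. Schur's theorem gives

$$G^{\circ2r}+\tfrac3pI\succeq(\Phi^\top\Phi)^{\circ2}\succeq\frac{J_h}{800K^2}.\tag{7}$$

*Step 4: raising the degree.* Fix $\alpha\in\mathcal A_h$ and $k\ge2K$. We find a tensor of order $k$ and squared norm at most $4K^3$ that equals $1$ at every $w_j$, $j\in\alpha$. Let $\Pi$ now project onto the span of $\{w_j^{\otimes\lfloor k/2\rfloor}:j\in\alpha\}$. For even $k$, the tensor $\Pi$ works.

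For odd $k$, let $w=w_{\min\alpha}$ and $s_j=1-(w^\top w_j)^2\le1/(2K)$. By our choice of signs, $w^\top w_j=(1-s_j)^{1/2}$. Let $\mathsf q$ be the Newton interpolation polynomial of $(1-s)^{-1/2}$ at the nodes $s_j$, counted with multiplicity. It is a sum of at most $K$ products of factors $s-s_j$. The coefficients are divided differences, bounded by $(1-1/(2K))^{-K}\le2$.

Replace each factor $s-s_j$ by the operator $(1-s_j)I-ww^\top$, whose norm is at most $1$. Replace products by tensor products, and pad with identities. This gives an operator $A'$ on tensors of order $(k-1)/2$, with $\|A'\|_2\le2K$. The tensor $w\otimes(\Pi A')$ has squared norm at most $4K^3$, and its value at $w_j$ is $(w^\top w_j)\,\mathsf q(s_j)=1$.

By Cauchy–Schwarz on each block, $J_h\circ G^{\circ k}\succeq J_h/(4K^3)$. Multiply (7) entrywise by $G^{\circ k}$ and take $n_0=2r+2K$. ∎

Lemma 4 controls only high degrees. The next lemma shows that, for a function with few jumps, high degrees control all the others. What matters below is that the exponent $2/3$ is less than $1$.

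**Lemma 5.** *Let $H:\mathbb R\to\mathbb R^d$ be a step function with at most $K$ jumps and Hermite coefficients $H_n$. For every integer $n_0\ge1$,*

$$V:=\sum_{n\ge1}\|H_n\|^2\le CK^4n_0^{2/3}\sum_{n\ge n_0}\|H_n\|^2.$$

*Proof.* Let $N>2K$ be a multiple of $4$, let $\theta=2\pi/N$, and let $\zeta,\zeta'$ be independent standard Gaussians. Consider the cyclic sequence $v_l=H(\zeta\cos l\theta+\zeta'\sin l\theta)$, $l\in\mathbb Z_N$.

Almost surely, at most $2K$ of its first differences and at most $4K$ of its second differences $\Delta_l$ are nonzero. Some first difference vanishes, so each has norm at most $\sum_l\|\Delta_l\|$. Since $v_0$ and $v_{N/4}$ are independent,

$$2V=\mathbb E\|v_0-v_{N/4}\|^2\le16K^3N\,\mathbb E\|\Delta_0\|^2.$$

Mehler's formula gives

$$\mathbb E\|\Delta_0\|^2=\sum_{n\ge1}\|H_n\|^2\,(6-8\cos^n\theta+2\cos^n2\theta).$$

The multiplier equals $16\,\mathbb E\sin^4(\theta S_n/2)$, where $S_n$ is a sum of $n$ independent signs. It is therefore at most $\min\{16,3n^2\theta^4\}$. Hence

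$$2V\le\frac{48(2\pi)^4K^3n_0^2}{N^3}\,V+256K^3N\sum_{n\ge n_0}\|H_n\|^2.$$

Choose $N$ of order $Kn_0^{2/3}$, large enough that the first coefficient is at most $1$. ∎

For a typical $x$, put

$$y=\sqrt{1-t}\,x,\qquad z_j=(w_j^\top y-b_j)/\sqrt t.$$

Let $c_n(z)$ be the Hermite coefficients of $s\mapsto\mathrm{sgn}(z+s)$, and let $\mathbf a_n=(a_jc_n(z_j))_{j\le p}$.

**Lemma 6.** *For every typical $x$ and every scale $h$,*

$$\sum_{n\ge1}\mathbf a_n^\top(J_h\circ G)\,\mathbf a_n\le Ch^{105}.$$

*Proof.* Almost surely,

$$\nabla f(y+\sqrt tZ)=w_0+\sum_ja_jw_j\,\mathrm{sgn}(z_j+w_j^\top Z).$$

Mehler's formula and (4) give $\sum_{n\ge1}\mathbf a_n^\top G^{\circ(n+1)}\mathbf a_n\le2$, with nonnegative terms. Also $\sum_n\|\mathbf a_n\|^2\le p$, by (2). Multiplying the inequality of Lemma 4 entrywise by $G$, we obtain

$$\sum_{n\ge n_0}\mathbf a_n^\top(J_h\circ G)\,\mathbf a_n\le CK^5.$$

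The $n$-th term equals $\sum_{\alpha\in\mathcal A_h}\|H^\alpha_n\|^2$, where

$$H^\alpha(s)=\sum_{j\in\alpha}a_jw_j\,\mathrm{sgn}(z_j+s)$$

has at most $K$ jumps. By Lemma 5, the sum over all $n\ge1$ is at most $CK^9n_0^{2/3}\le Ch^{105}$. ∎

### A.5 Proof of Proposition 1

*An unbiased estimator.* Let $\zeta_{h,\alpha}$ and $\zeta_j$ be independent $N(0,I_d/d)$ vectors. Define

$$\xi_j=\sum_h\ \sum_{\alpha\in\mathcal A_h:\,j\in\alpha}h^{-57}\zeta_{h,\alpha},\qquad\xi_j'=h_1^{-57}\zeta_j,\qquad\kappa=\sum_hh^{-114}J_h.$$

Fix a typical $x$, with $y$ and $z_j$ as above. The variables $\xi_j^\top y/\sqrt t$ have covariance matrix $\lambda\kappa$, where $\lambda=\|y\|^2/(dt)\le81h_0$. With $\bar\kappa=\sum_hh^{-114}$, we have $\lambda\bar\kappa\le1/2$.

Put $\sigma_j=(1-\lambda\kappa_{jj})^{1/2}\ge2^{-1/2}$. Let $\varphi(z)=\mathbb E\,\mathrm{sgn}(z+\zeta)$ for a standard Gaussian $\zeta$, and set

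$$\widehat F(x)=w_0+\sum_ja_jw_j\,\varphi\Big(\frac{(w_j+\xi_j)^\top y-b_j}{\sqrt t\,\sigma_j}\Big).$$

The $j$-th value of $\varphi$ is the conditional mean, given $\xi$, of $\mathrm{sgn}(z_j+\xi_j^\top y/\sqrt t+\sigma_j\zeta)$. The noise inside this sign is standard Gaussian. Thus $\mathbb E\widehat F(x)=F_t(x)$. Mehler's formula, applied with independent copies of $\zeta$, gives

$$\mathbb E\|\widehat F(x)-F_t(x)\|^2=\sum_{n\ge1}\mathbf a_n^\top\big((\lambda\kappa)^{\circ n}\circ G\big)\mathbf a_n.$$

Since clusters are nested, an entrywise product of matrices $J_h$ is dominated, in the semidefinite order, by its factor with the largest $h$. Expanding the power gives

$$(\lambda\kappa)^{\circ n}\preceq n(\lambda\bar\kappa)^{n-1}\lambda\kappa\preceq\lambda\kappa.$$

By Lemma 6, the variance is at most $C\lambda\sum_hh^{-9}\le C$. Together with (4), this yields

$$\mathbb E\|\widehat F(x)\|^2\le C.\tag{8}$$

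*A short description.* Round each $b_j$ to the nearest multiple $\hat b_j$ of $Q^{-3}$. Let $\hat w_j=w_j+\xi_j+\xi_j'$, and define the random code

$$\omega=\big((w_j^0),(\mathcal A_h),(\hat b_j),(\hat w_j)\big).$$

Denote its law by $\nu_f$. By Lemma 3 and $\log Q\le2d$, its first three entries range over a fixed set of cardinality at most $\exp(Cpd\log h_0)$.

Define a prior $\pi$, independent of $f$, as follows. Choose the first three entries uniformly from that set. Then set $\hat w_j=w_j^0+\xi_j+\xi_j'$, with $\xi$ generated from the chosen clusters.

By Lemma 3, passing from $w_j^0$ to $w_j$ amounts to shifting $\zeta_{h,\alpha}$ by $h^{57}u_{h,\alpha}$ and $\zeta_j$ by $h_1^{57}u_j$. The data processing inequality gives

$$\mathrm{KL}(\nu_f\|\pi)\le Cpd\log h_0+Cpd\Big(\sum_hh^{-2}+h_1^{-2}\Big)\le Cpd\log(2L/t).\tag{9}$$

*Removing the small noise $\xi'$.* Let $q=\lceil50L\rceil$, and let $T_{j,x}$ be the Taylor polynomial of degree $q-1$, at $s=0$, of

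$$s\mapsto\varphi\Big(\frac{\hat w_j^\top y-\hat b_j-s}{\sqrt t\,\sigma_j}\Big).$$

For given $x$, it depends only on $\omega$. Set

$$\widetilde F(x)=w_0+\sum_ja_jw_j\,T_{j,x}(\xi_j'^\top y).$$

Gaussian integration by parts gives $|\varphi^{(q)}|=\sqrt{q!}\,|c_q|\le\sqrt{q!}$. The variable $\xi_j'^\top y/(\sqrt t\,\sigma_j)$ is Gaussian with variance at most $2\lambda h_1^{-114}\le h_1^{-100}$. So each Taylor remainder has $L^2$ norm at most

$$(2h_1^{-100})^{q/2}\le h_1^{-49q}\le Q^{-2},$$

where we used $h_1^{1200}\ge d$. Rounding the bias changes each value of $\varphi$ by at most $Q^{-3}\sqrt{2/t}\le Q^{-2}$. Summing over the $p\le Q$ units,

$$\mathbb E\|\widetilde F(x)-\widehat F(x)\|^2\le4Q^{-2}.\tag{10}$$

*Conclusion.* Let $\mathbf F=(D_i^\top F_t(x_i))_{i\le m}\in\mathbb R^{md}$, and define $\widehat{\mathbf F}$ and $\widetilde{\mathbf F}$ in the same way. Write $y_i=\sqrt{1-t}\,x_i$. The vector $\widetilde{\mathbf F}$ lies in the image of

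$$(v_0,\dots,v_p,r_1,\dots,r_p)\mapsto\Big(D_i^\top\Big[v_0+\sum_jv_j\,T_{j,x_i}(r_j^\top y_i)\Big]\Big)_{i\le m}.$$

This polynomial map is determined by $\omega$. It has degree at most $q$ in $(2p+1)d$ variables. Let $Y_\omega(g)$ be the corresponding variable of Lemma 1, with $g=(g_i)_{i\le m}$.

Put $S^2=\sum_i\|D_i\|_2^2$. Unbiasedness, (8), (10) and Cauchy–Schwarz show that, for every $f$ and $g$,

$$\langle\mathbf F,g\rangle=\mathbb E\langle\widehat{\mathbf F},g\rangle\le CS\Big[\big(\mathbb E_{\nu_f}Y_\omega(g)^2\big)^{1/2}+\|g\|/Q\Big].$$

The Donsker–Varadhan inequality and (9) give

$$\mathbb E_{\nu_f}Y_\omega(g)^2\le Cpd\log(2L/t)+8\log\mathbb E_\pi e^{Y_\omega(g)^2/8}.$$

The right side does not depend on $f$. By Jensen's inequality, Fubini's theorem and Lemma 1, its expectation over $g$ is at most $Cpd\log(2L/t)$. Since $\mathbb E\|g\|\le\sqrt Q$, Proposition 1 follows. ∎

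## Appendix B. Proofs of Corollaries 1 and 2

Let each $\Lambda_i$ be a $1/\gamma$-Lipschitz function that is constant on $(-\infty,-\gamma]$ and on $[\gamma,\infty)$. These functions may be random, provided that the signs $\epsilon_i$ are independent of them and of the inputs. We claim that

$$\mathbb E\sup_{\mathrm{Jac}(f)\le B}\frac1m\sum_i\epsilon_i\,\Lambda_i(f(x_i))\,\mathbf 1_\Omega(x_i)\le C\,\frac B\gamma\sqrt{\frac{p\log(2L)}m}+\frac C{\sqrt m}.\tag{11}$$

Only values on $\Omega$ occur, so we may take $f$ reduced. Any two points of $\Omega$ are joined within $\Omega$ by a path of length at most $C$. Also $f$ is $3pB$-Lipschitz everywhere, and $\mu(\Omega^c)\le(md)^{-4}$. Hence $|f-\mathbb E_\mu f|\le CB$ on $\Omega$.

We may therefore shift $f$ so that $|\mathbb E_\mu f|\le\gamma+CB$, without changing $\Lambda_i(f)$ on $\Omega$. By the contraction lemma, the left side of (11) is at most

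$$\gamma^{-1}\Big[\mathcal R_m(\mathcal F_{p,B})+(\gamma+CB)/\sqrt m\Big].$$

Theorem 1 now gives (11).

*Corollary 1.* Apply the standard Rademacher generalization bound [12] to the $[0,1]$-valued losses $g_\gamma(yf(x))\mathbf 1_\Omega(x)$, and use (11). The classification error exceeds the expectation of this loss by at most $\mu(\Omega^c)\le(md)^{-4}$. ∎

*Corollary 2.* Let $\bar f$ be $f$ clipped to $[-1,1]$. Clipping does not increase the squared error, so the hypothesis implies $\frac1m\sum_iy_i\bar f(x_i)\ge\varepsilon/2$.

Take $B=c\,\varepsilon\sqrt{m/(p\log(2L))}$. If $c$ is small and $\varepsilon^2m$ is large, (11) shows that

$$\sup_{\mathrm{Jac}(f)\le B}\frac1m\sum_iy_i\bar f(x_i)\mathbf 1_\Omega(x_i)$$

has mean at most $\varepsilon/4$. Changing one sample changes this supremum by at most $2/m$. By McDiarmid's inequality it is at most $3\varepsilon/8$, except with probability $e^{-\varepsilon^2m/128}$. All inputs lie in $\Omega$, except with probability at most $(md)^{-3}$. Outside these two events, no network with $\mathrm{Jac}(f)\le B$ satisfies the hypothesis. ∎

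## Appendix C. Proof of Theorem 2

Let $x_i'$ be independent copies of the $x_i$. Join $x_i'$ to $x_i$ by the constant-speed shortest geodesic $x_i(s)$, $0\le s\le1$. Let $l_i\le\pi$ be its length and $u_i(s)$ its unit tangent. Jensen's inequality gives

$$m\mathcal R_m\le\int_0^1\mathbb E\sup_\theta\Big|\sum_i\epsilon_il_i\,\langle\nabla_Sf_\theta(x_i(s)),u_i(s)\rangle\Big|\,ds,$$

where $\nabla_S$ is the tangential gradient and the supremum is over $\mathrm{Lip}_S(f_\theta)\le B$.

Given $x_i(s)$ and $l_i$, the vector $\epsilon_iu_i(s)$ is a uniform unit tangent vector. By Jensen's inequality again, we may replace it by a standard Gaussian tangent vector divided by its mean norm. That mean norm is at least $c\sqrt d$.

The vector $(l_i\nabla_Sf_\theta(x_i(s)))_{i\le m}$ is a polynomial in $\theta$ of degree at most $q$, and its norm is at most $\pi B\sqrt m$. Lemma 1 bounds the integrand by $CB\sqrt{mN\log(2q)/d}$. This proves the first statement.

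A two-layer network with an activation of degree $q$ has $N\le4pd$ parameters and degree at most $q+1$ in them. The second statement follows from the argument of Appendix B, with the sphere in place of $\Omega$. ∎
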